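# Exploiting Sparsity in Group Distributionally Robust Optimization Takes β + 1 Rounds of Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Mehta and Guzmán showed that in $(\lambda,\beta)$-sparse group distributionally robust optimization (GDRO), the number of groups $K$ need not multiply $1/\epsilon^2$ in the sample complexity. Their learners reconsider which group to sample after every step. We determine how much of this adaptivity is needed. Let $d=\min\{n,G^2D^2\}$, where $n$ is the dimension, $G$ the Lipschitz constant and $D$ the radius of the hypothesis set. With $r\le\beta$ rounds of sampling, and under mild conditions on the parameters, the minimax sample complexity is

$$\frac{dK}{\lambda^2}\Big(\frac{\lambda}{\epsilon}\Big)^{2/r}+\frac{d\beta}{\epsilon^2}$$

up to logarithmic and $\mathrm{poly}(r)$ factors. At $r=\beta+1$ there is a sharp transition: both $\epsilon$ and $d$ disappear from the coefficient of $K$, which falls to $1/\lambda^2$. No number of rounds improves this coefficient. We also settle the trade-off when sparsity holds only near an optimal hypothesis, a relaxation proposed by the same authors. It is free for $r\le\beta$, and it multiplies the coefficient of $K$ by $d$ for $r>\beta$.

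## 1 Introduction

A model that serves several populations is often judged by the population on which it does worst. GDRO formalizes this criterion [13]. Given distributions $\mathcal P_1,\dots,\mathcal P_K$ with convex risks $R_1,\dots,R_K$, the learner samples from groups of its choice and seeks a hypothesis whose largest risk is within $\epsilon$ of optimal. In the worst case this takes $\tilde\Theta((G^2D^2+K)/\epsilon^2)$ samples [14, 16].

Nguyen, Mehta and Guzmán [10] call an instance $(\lambda,\beta)$-sparse if, at every hypothesis, a gap of $\lambda$ separates at most $\beta$ top risks from the rest. They proved the upper bound

$$\tilde O\Big(\frac{Kn}{\lambda^2}+\frac{G^2D^2+\beta}{\epsilon^2}\Big)$$

and a lower bound of $\Omega((G^2D^2+\beta)/\epsilon^2)$. We call the coefficient of $K$ the *cost per group*. The benefit of sparsity is that this cost no longer grows with $1/\epsilon$. Their lower bound does not involve $K$, so it says nothing about this cost.

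Their algorithm collects data in about $(G^2D^2+\beta)/\epsilon^2$ sequential rounds. Surveys, trials and labeling campaigns allow only a few. Sparsity suggests that two should suffice: a pilot study to find the groups that matter, followed by a main study of those groups. We show that this fails as soon as $\beta\ge2$, and we determine what each further round buys.

### 1.1 Contributions and Techniques

Table 1 summarizes our results. *Global* sparsity is the condition of [10]. *Local* sparsity requires the gap only at one optimal hypothesis.

**Table 1.** Minimax sample complexity with $r$ rounds, up to logarithmic and $\mathrm{poly}(r)$ factors. The lower bounds hold under the conditions of Section 4.

| Rounds | Sparsity | Lower bound | Upper bound |
|---|---|---|---|
| $r\le\beta$ | global or local | $\frac{dK}{\lambda^2}\left(\frac\lambda\epsilon\right)^{2/r}+\frac{d\beta}{\epsilon^2}$ (Theorem 4.1) | matching (Theorem 3.3) |
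| $r>\beta$ | local | $\frac{dK}{\lambda^2}+\frac{d}{\epsilon^2}$ (Theorem 4.2) | matching (Theorem 3.3) |
| $r>\beta$ | global | $\frac{K}{\lambda^2}+\frac{d}{\epsilon^2}$ (Theorem 4.2) | $\frac{K}{\lambda^2}+\frac{d^2n}{\epsilon^2}$ (Theorem 5.3) |

The cost per group is tight in every row. The additive term is tight in all but the last. There are three consequences.

- For fixed $\beta$, exactly $\beta+1$ rounds are needed to remove every power of $1/\epsilon$ from the cost per group. For example, two rounds require order $dK/(\lambda\epsilon)$ samples when $\beta\ge2$.
- For fixed $\beta$ and large $K$, the term $Kn/\lambda^2$ of [10] can be improved to $K/\lambda^2$, and no further.
- With a fixed number $r>\beta$ of rounds, local sparsity is strictly less useful than global sparsity.

The main lower bound embeds pointer chasing in a convex instance. Minimizing the risk of one group raises the risk of exactly one group in the next layer. A code ensures that at most one group per layer is raised at *any* hypothesis, so the instance is globally sparse. The same code hides the identity of the next group until the current group has been sampled heavily.

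The upper bounds compute one candidate per round and then mix the candidates, so that slack at one cancels a violation at another. Geometric weights give the exponent $2/r$. Under global sparsity, a fixed-point argument shows that the convex hull of $\beta+1$ candidates contains a solution.

### 1.2 Related Works

The closest work on adaptivity is by Haghtalab, Montasser and Qiao [5]. For realizable multi-distribution classification, they show that $r$ rounds incur an overhead of $K^{\Theta(1/r)}$. For the agnostic case, they give a near-optimal learner with $\tilde O(\sqrt K)$ rounds and prove lower bounds in an abstract oracle model. These results do not use gaps between risks.

Limited adaptivity has also been studied in bandits [1, 12]. The $r$-th roots in [12] come from not knowing the gap, whereas ours persist when $\lambda$ is known. Ito et al. [7] give gap-dependent regret bounds for zero-sum games with fully sequential feedback.

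We borrow several ideas. Repeatedly adding violated constraints, and finding few of them by subsampling, is due to Clarkson [3]. Sampling groups at different rates to obtain different precisions appears in [16]. Pointer chasing is a standard source of round lower bounds [11], including for linear programming [2]. Convex functions with disjoint bumps around codewords come from Feldman [4]. Hiding a message in a random class of codewords is Wyner's wiretap coding [15].

## 2 Problem Setup

The learner knows a compact convex set $\Theta\subset\mathbb R^n$ and a loss $\ell:\Theta\times\mathcal Z\to[0,1]$.

**Assumption 2.1.** Every $\theta\in\Theta$ has $\|\theta\|_2\le D$. Each $\ell(\cdot,z)$ is convex and $G$-Lipschitz, and $GD\ge1$.

Let $R_i(\theta)=\mathbb E_{z\sim\mathcal P_i}\ell(\theta,z)$, $\mathcal L=\max_iR_i$, $\mathcal L^*=\min_\Theta\mathcal L$ and $d=\min\{n,G^2D^2\}$. A hypothesis is $\epsilon$-optimal if $\mathcal L(\theta)\le\mathcal L^*+\epsilon$. Throughout, $0<\epsilon<\lambda\le1$, and $\beta$ is an integer with $1\le\beta<K$. The notation $\tilde O$ hides factors polylogarithmic in $K,n,GD,r,1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.

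For $U\subseteq[K]$, let $\mathrm{Top}^U_p(\theta)$ be the average of the $p$ largest risks in $U$, and let $R_U=\mathrm{Top}^U_1$. These functions are convex and $G$-Lipschitz. We write $R_{(p)}(\theta)$ for the $p$-th largest of all $K$ risks.

### 2.1 Global and Local Sparsity

**Definition 2.2.** A nonempty set $S\subseteq[K]$ is *$\lambda$-dominant* at $\theta$ if $R_i(\theta)\ge R_j(\theta)+\lambda$ for all $i\in S$ and $j\notin S$. An instance is *globally $(\lambda,\beta)$-sparse* if such a set of size at most $\beta$ exists at every $\theta$. It is *locally $(\lambda,\beta)$-sparse* if such a set $S^*$ exists at some minimizer $\theta^*$.

The set $S^*$ remains $\lambda/2$-dominant within distance $\lambda/(4G)$ of $\theta^*$. Up to a constant in $\lambda$, local sparsity is therefore the neighborhood condition proposed in the conclusion of [10]. It implies

$$R_i(\theta^*)\le\mathcal L^*-\lambda\quad(i\notin S^*),\qquad \mathrm{Top}^U_{2\beta}(\theta^*)\le\mathcal L^*-\frac\lambda2\quad(|U|\ge2\beta).\tag{1}$$

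### 2.2 Rounds of Sampling

In each round, the learner chooses how many samples to draw from each group, based on its internal randomness and on earlier rounds. It may store the samples and evaluate their losses at any hypotheses. Computation is unrestricted, and all parameters, including $\lambda$ and $\beta$, are known.

Let $N_r^{\rm glob}$ be the smallest $N$ with the following property. For every $(\Theta,\ell)$ satisfying Assumption 2.1, some $r$-round learner never draws more than $N$ samples and returns an $\epsilon$-optimal hypothesis with probability at least $3/4$ on every globally sparse instance. Define $N_r^{\rm loc}$ likewise. Then $N_r^{\rm glob}\le N_r^{\rm loc}$.

## 3 Refine-and-Average Approach

This section assumes only local sparsity. Proofs are in Appendix A.

### 3.1 Several Precisions in One Round

A *request* is a pair $(H,\eta)$, where $\eta\in(0,1]$ and $H=\mathrm{Top}^U_p+o$ for some $U$, some $1\le p\le|U|$ and some offset $o\in[0,1]$. A request with empty $U$ is omitted.

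**Lemma 3.1.** Consider at most three requests $(H_j,\eta_j)$, with group sets $U_j$, and let $v^*=\min_\Theta\max_jH_j$. There is a procedure $\texttt{Solve}$ that draws $\tilde O(d/\eta_j^2)$ samples from each group of $U_j$, all in one round, and with probability at least $1-\delta$ returns $x\in\Theta$ with

$$H_j(x)\le v^*+\eta_j\qquad\text{for every }j.$$

If $\Theta$ is replaced by a compact convex subset of affine dimension at most $k$, chosen independently of these samples, then $d$ may be replaced by $k$.

### 3.2 Sample Complexity of `Refine`

The algorithm maintains a set $A_k$ of groups that it samples at high precision.

> **Algorithm 1: $\texttt{Refine}(r,\eta)$**, for $K\ge2\beta$ and $\eta\le\lambda/12$.
>
> Set $A_0=\emptyset$. In round $k=1,\dots,r$:
> 1. Compute $x_k=\texttt{Solve}\big((R_{A_{k-1}},\epsilon/2),\ (\mathcal L,\eta),\ (\mathrm{Top}^{[K]}_{2\beta}+\lambda/2,\ \eta)\big)$.
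> 2. Estimate every $R_i(x_k)$ to within $\eta$, using separate samples drawn in the same round.
> 3. Let $B_k$ contain the $2\beta$ groups with the largest estimates, and set $A_k=A_{k-1}\cup B_k$.

**Lemma 3.2.** Algorithm 1 uses $\tilde O(rdK/\eta^2+r^2d\beta/\epsilon^2)$ samples. With probability at least $1-\delta/2$, for every $k$:

- (a) $R_i(x_k)\le\mathcal L^*+\epsilon/2$ for $i\in A_{k-1}$;
- (b) $R_i(x_k)\le\mathcal L^*-\lambda/4$ for $i\notin B_k$;
- (c) $R_i(x_k)\le\mathcal L^*+\eta$ for all $i$.

A group that first appears in $B_k$ may exceed $\mathcal L^*$ by $\eta$ at $x_k$, but it has slack $\lambda/4$ at $x_{k-1}$. A small weight on $x_{k-1}$ cancels this excess, which gives the first part of the next theorem.

**Theorem 3.3.** On a locally $(\lambda,\beta)$-sparse instance, an $\epsilon$-optimal hypothesis can be found with probability at least $1-\delta$:

1. in any number $r\ge1$ of rounds, with $\tilde O\Big(\dfrac{rdK}{\lambda^2}\Big(\dfrac\lambda\epsilon\Big)^{2/r}+\dfrac{r^2d\beta}{\epsilon^2}\Big)$ samples;
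2. in $\beta+1$ rounds, with $\tilde O\Big(\dfrac{\beta dK}{\lambda^2}+\dfrac{\beta^3d}{\epsilon^2}\Big)$ samples.

When $\beta$ is large, part 1 with $r=\lceil\ln(\lambda/\epsilon)\rceil$ already gives cost per group $\tilde O(d/\lambda^2)$.

## 4 Matching Lower Bounds

Proofs for this section are in Appendix B. Below, $c$ and $C$ are universal positive constants. We use the conditions

$$r<K,\qquad n\ge Cr^3\ln K,\qquad \lambda\le\frac{1}{256\,r^{3/2}}.\tag{2}$$

**Theorem 4.1.** If (2) holds, $r\le\beta$ and $\epsilon\le12^{-r}\lambda$, then

$$N_r^{\rm glob}\ge\frac{c}{r^8}\left(\frac{dK}{\lambda^2}\Big(\frac\lambda\epsilon\Big)^{2/r}+\frac{d\beta}{\epsilon^2}\right).$$

The condition on $\epsilon$ excludes only the range in which $(\lambda/\epsilon)^{2/r}<144$. It also makes $r^8$ polylogarithmic in $\lambda/\epsilon$.

**Theorem 4.2.**

1. If (2) holds, then $N_r^{\rm loc}\ge\dfrac{c}{r^8}\Big(\dfrac{dK}{\lambda^2}+\dfrac d{\epsilon^2}\Big)$.
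2. If $n\ge C\ln K$ and $\lambda\le1/256$, then $N_r^{\rm glob}\ge c\Big(\dfrac K{\lambda^2}+\dfrac d{\epsilon^2}\Big)$ for every $r$.

### 4.1 A Code That Hides Pointers

The hard instances have $r$ layers of $W$ groups, where $rW\le K$. They depend on a slope $\eta>0$, a depth $\Lambda$ and a radius $\rho$. With $\alpha=1/(8r)$, we require

$$(1+\alpha)\eta\le\Lambda\le\frac1{16\sqrt r},\qquad\frac13\le\rho\le1-\alpha.\tag{3}$$

Set

$$b_0=\lceil2048r^2\ln(8K)\rceil,\qquad q=\max\{1,\lfloor d/(2r)\rfloor\},\qquad t=\lceil b_0/q\rceil,\qquad b=qt.$$

Then $d/(4r)\le q\le d$. For $C$ large enough, (2) gives $rb_0\le n/2$, and hence $rb\le n$.

Split each $u\in[-1,1]^b$ into pieces $u_1,\dots,u_q$ of length $t$. For $\sigma\in\{\pm1\}^b$, write

$$\mathrm{dist}(\sigma,u)=\|\sigma-u\|_1/b=1-\langle\sigma,u\rangle/b.$$

Let $s=1/(8\sqrt r)$ and $\gamma=\eta/s\le1/2$. Let $P_\sigma$ be the law of the following noisy view $(I,\xi)$ of $\sigma$. The index $I$ is uniform on $[q]$. Given $I$, the vector $\xi\in\{\pm1\}^t$ has independent entries and mean $\gamma\sigma_I$. Finally, let

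$$m=\Big\lfloor\frac{q}{2^{16}r^3\eta^2}\Big\rfloor.$$

**Lemma 4.3.** There is a code in $\{\pm1\}^b$, divided into $8W$ classes of equal size, with two properties.

1. Distinct codewords satisfy $1-\alpha\le\mathrm{dist}(\sigma,\sigma')\le1+\alpha$.
2. Let $Q_a$ be the average of $P_\sigma^{\otimes m}$ over class $a$, and let $\bar Q$ be its average over $\{\pm1\}^b$. Then $\frac1{8W}\sum_a\mathrm{TV}(Q_a,\bar Q)\le\frac1{8K}$.

A codeword of class $a\in[8W]$ *points to* $\lceil a/8\rceil\in[W]$. Define the convex function

$$\mathrm{cap}_j(u)=\max_{\sigma\text{ pointing to }j}\big(1-\mathrm{dist}(\sigma,u)/\rho\big)_+\in[0,1].$$

### 4.2 Layered Instances

Let $\Theta=[-1,1]^{rb}$, padded with zero coordinates, and write $\theta=(\theta^1,\dots,\theta^r)$. A sample $z=(k,j,f,I,\xi)$, with $f\in\{0,1\}$, has loss

$$\ell(\theta,z)=\frac12+\eta-\frac st\langle\xi,\theta^k_I\rangle-\Lambda(1-g),\qquad g=\begin{cases}f&k=1,\\ \mathrm{cap}_j(\theta^{k-1})&k\ge2.\end{cases}$$

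This loss is convex and takes values in $[1/4,3/4]$. The product of its Lipschitz constant and the radius of $\Theta$ is at most

$$\Big(\frac s{\sqrt t}+\frac{3\Lambda}{\sqrt b}\Big)\sqrt{rb}\le\frac{\sqrt q}8+\frac3{16}\le GD.$$

Assumption 2.1 therefore holds after rescaling $\Theta$.

An instance is specified by an index $J_1\in[W]$ and a codeword $\sigma_{k,j}$ for each $(k,j)\in[r]\times[W]$. Group $(k,j)$ produces $(k,j,f,I,\xi)$, where $f=\mathbb 1\{(k,j)=(1,J_1)\}$ and $(I,\xi)\sim P_{\sigma_{k,j}}$. Its risk is

$$R_{k,j}(\theta)=\frac12+\eta\,\mathrm{dist}(\sigma_{k,j},\theta^k)-\Lambda\big(1-g_{k,j}(\theta)\big),\tag{4}$$

where $g_{1,j}=\mathbb 1\{j=J_1\}$ and $g_{k,j}=\mathrm{cap}_j(\theta^{k-1})$ for $k\ge2$. The remaining $K-rW$ groups have known constant losses, equal to zero unless stated otherwise.

Let $J_{k+1}$ be the index to which $\sigma_{k,J_k}$ points. The groups $(k,J_k)$ form the *path*. Let $F=\max_{k,j}R_{k,j}$ and $\omega=\Lambda/(\rho\eta)$.

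**Lemma 4.4.** The minimum of $F$ is $1/2$. Suppose $\zeta>0$ satisfies

$$\zeta(1+\omega+\dots+\omega^{r-1})\le\eta/3.\tag{5}$$

If $F(\theta)\le1/2+\zeta$, then $\sigma_{r,J_r}$ is the unique codeword nearest to $\theta^r$.

An accurate solution thus reveals the codeword at the end of the path. The next lemma shows that a learner with a small budget cannot find it. Such a learner advances only one layer per round, so it identifies the last group when no round remains to sample it heavily.

**Lemma 4.5.** Assume (2), (3) and (5). For every $r$-round learner with budget $N\le dW/(2^{20}r^5\eta^2)$, there is a layered instance on which its output $\hat\theta$ satisfies $F(\hat\theta)\le1/2+\zeta$ with probability at most $1/2$.

## 5 A Dimension-Free Cost per Group under Global Sparsity

Algorithm 1 pays a factor $d$ for every group because it optimizes over all groups at once. Under global sparsity we can give up property (c) of Lemma 3.2 and optimize over a small random subset. The other groups are evaluated only on a set of dimension at most $\beta$. Proofs are in Appendix C.

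Let

$$M=\Big\lceil d\big(4\beta+8n\ln(1+64GD/\lambda)+8\ln(4/\delta)\big)\Big\rceil=\tilde O(d(n+\beta)).$$

> **Algorithm 2: $\texttt{Refine-Hull}$**, for $K>M$.
>
> Choose a uniformly random $U\subseteq[K]$ of size $\lceil K/d\rceil$, and set $A_0=\emptyset$. In round $k=1,\dots,\beta+1$:
> 1. Compute $x_k=\texttt{Solve}\big((R_{A_{k-1}},\epsilon/2),\ (\mathrm{Top}^U_{2\beta}+\lambda/2,\ \lambda/16)\big)$.
> 2. Estimate every $R_i(x_k)$ to within $\lambda/16$, using separate samples drawn in the same round.
> 3. Let $B_k$ contain the $M$ groups with the largest estimates, and set $A_k=A_{k-1}\cup B_k$.
>
> Return $\texttt{Solve}\big((R_{A_\beta},\epsilon/2),\ (R_{[K]\setminus A_\beta}+\lambda/4,\ \lambda/4)\big)$, run over $\mathrm{conv}(x_1,\dots,x_{\beta+1})$ on separate samples drawn in round $\beta+1$.

The sample sizes of the final call depend only on $A_\beta$, which is known before round $\beta+1$. That call therefore needs no extra round.

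**Lemma 5.1.** With probability at least $1-\delta/2$, Algorithm 2 satisfies properties (a) and (b) of Lemma 3.2 for all $k\le\beta+1$.

**Lemma 5.2.** If the instance is globally $(\lambda,\beta)$-sparse and (a) and (b) hold, then some $x\in\mathrm{conv}(x_1,\dots,x_{\beta+1})$ satisfies

$$\max\big\{R_{A_\beta}(x),\ R_{[K]\setminus A_\beta}(x)+\lambda/4\big\}\le\mathcal L^*+\epsilon/2.$$

Lemma 5.2 is the only step that uses sparsity away from $\theta^*$. If its conclusion failed, the hull would contain a point at which $\beta+1$ groups nearly tie for the largest risk.

**Theorem 5.3.** On a globally $(\lambda,\beta)$-sparse instance, an $\epsilon$-optimal hypothesis can be found in $\beta+1$ rounds, with probability at least $1-\delta$, using

$$\tilde O\Big(\frac{\beta K}{\lambda^2}+\frac{\beta^2d^2(n+\beta)}{\epsilon^2}\Big)$$

samples.

To see the transition, fix $\beta$. Suppose that (2) holds with $r=\beta+1$, that $\epsilon\le12^{-\beta}\lambda$, and that $K\ge d^2n(\lambda/\epsilon)^2$. Our theorems then give

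$$N^{\rm glob}_\beta=\tilde\Theta\Big(\frac{dK}{\lambda^2}\Big(\frac\lambda\epsilon\Big)^{2/\beta}\Big),\qquad N^{\rm loc}_{\beta+1}=\tilde\Theta\Big(\frac{dK}{\lambda^2}\Big),\qquad N^{\rm glob}_{\beta+1}=\tilde\Theta\Big(\frac K{\lambda^2}\Big).$$

## 6 Conclusion and Future Work

The parameter $\beta$ was introduced to count the groups that need precise estimates. It also counts the rounds needed to discover them, and one more round is needed to use the last one.

Three questions remain. We have not determined the additive term for globally sparse instances with $r>\beta$. Our bounds lose $\mathrm{poly}(r)$ factors, so they do not locate the point at which $d\beta/\epsilon^2$ gives way to the fully sequential $(G^2D^2+\beta)/\epsilon^2$. Finally, our learners know $\lambda$ and $\beta$, and it would be useful to adapt to both without extra rounds.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

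We give one procedure for each term in $d=\min\{n,G^2D^2\}$.

**Bound in terms of the dimension.** Suppose the domain has affine dimension at most $k$. It has an $\eta_j/(8G)$-net of size at most $(1+16GD/\eta_j)^k$. By Hoeffding's inequality and a union bound, $\tilde O(k/\eta_j^2)$ samples per group of $U_j$ estimate every risk on this net to within $\eta_j/4$. This holds for all $j$ with probability at least $1-\delta$.

By Lipschitzness, the plug-in estimate $\hat H_j$ is then uniformly within $\eta_j/2$ of $H_j$. Let $x$ minimize $\max_j(\hat H_j-\eta_j/2)$. The minimum is at most $v^*$, so $H_j(x)\le\hat H_j(x)+\eta_j/2\le v^*+\eta_j$.

**Bound in terms of $GD$.** We use the following result of [9, Section 3.1]. Let $\phi$ be convex-concave on $\Theta\times Y$, where $Y$ is a closed convex subset of a simplex on at most $3K$ points and contains the uniform distribution. Suppose unbiased stochastic subgradients satisfy $\mathbb E\|g_\theta\|_2^2\le V_1^2$ and $\mathbb E\|g_y\|_\infty^2\le V_2^2$. Then $T$ steps of stochastic mirror descent, with Euclidean and entropic regularizers, give expected duality gap $O\big((DV_1+V_2\sqrt{\ln(3K)})/\sqrt T\big)$.

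Write $H_j=\mathrm{Top}^{U_j}_{p_j}+o_j$, $\eta_0=\min_j\eta_j$ and $\kappa_j=\eta_0/\eta_j$. Fix a level $v\in[0,2]$. Let $Y$ consist of the probability vectors $(y_{ji})_{j,\,i\in U_j}$ with $p_jy_{ji}\le\sum_{i'}y_{ji'}$ for all $j,i$. Define

$$\phi(\theta,y)=\sum_j\kappa_j\sum_{i\in U_j}y_{ji}\big(R_i(\theta)+o_j-v\big).$$

Then $\max_Y\phi(\theta,\cdot)=\max_j\kappa_j(H_j(\theta)-v)$. If $v\ge v^*$, the minimum of this function over $\theta$ is at most $0$.

At each step, toss independent coins $\chi_j\sim\mathrm{Bernoulli}(\kappa_j^2)$. If $\chi_j=1$, take one unused sample $z_{ji}$ from each group of $U_j$. Use the subgradients of

$$\sum_j\frac{\chi_j}{\kappa_j}\sum_{i\in U_j}y_{ji}\big(\ell(\theta,z_{ji})+o_j-v\big).$$

They are unbiased. With $Z=\max_j\chi_j/\kappa_j$, we have $\|g_\theta\|_2\le GZ$, $\|g_y\|_\infty\le2Z$ and $\mathbb EZ^2\le3$. Hence $T=O((G^2D^2+\ln(3K))/\eta_0^2)$ steps give expected gap at most $\eta_0/32$.

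Reserve $\lceil12\kappa_j^2T\rceil=\tilde O(G^2D^2/\eta_j^2)$ samples per group of $U_j$, and abort the run if they are exhausted. By Markov's inequality, the run aborts with probability at most $1/4$, and the gap exceeds $\eta_0/8$ with probability at most $1/4$. So if $v\ge v^*$, then with probability at least $1/2$ the run returns a point with $H_j\le v+\eta_j/8$ for all $j$.

To *test* $v$, perform logarithmically many independent runs. Using separate samples, estimate each $H_j$ at each returned point to within $\eta_j/8$. Accept a point if its estimate of $H_j$ is at most $v+\eta_j/4$ for every $j$. Except with probability $\delta/\lceil\log_2(4/\eta_0)\rceil$, two statements hold:

- if $v\ge v^*$, some point is accepted;
- every accepted point has $H_j\le v+\eta_j/2$ for all $j$.

Now bisect, starting from $[v_-,v_+]=[0,2]$ and an arbitrary $x$. If the test of the midpoint accepts a point, store it as $x$ and lower $v_+$ to the midpoint. Otherwise raise $v_-$ to the midpoint. This preserves $v_-\le v^*$ and $H_j(x)\le v_++\eta_j/2$. After $\lceil\log_2(4/\eta_0)\rceil$ tests, $v_+\le v^*+\eta_0/2$, as required.

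Each test uses its own samples, and their number does not depend on $v$. All samples can therefore be drawn in one round. ∎

### A.2 Proof of Lemma 3.2

Give each call and each estimation step failure probability $\delta/(4r)$. The sample count follows from Lemma 3.1, Hoeffding's inequality and $|A_k|\le2\beta r$.

By (1), every call has $v^*\le\mathcal L^*$. Lemma 3.1 gives (a), (c) and $\mathrm{Top}^{[K]}_{2\beta}(x_k)\le\mathcal L^*-\lambda/2+\eta$. If $i\notin B_k$, its estimate is at most the average estimate over $B_k$. Hence

$$R_i(x_k)\le\mathrm{Top}^{[K]}_{2\beta}(x_k)+2\eta\le\mathcal L^*-\lambda/2+3\eta\le\mathcal L^*-\lambda/4.\qquad∎$$

### A.3 Proof of Theorem 3.3

If $K<2\beta$, the single call $\texttt{Solve}((\mathcal L,\epsilon))$ proves both parts. Assume $K\ge2\beta$, and work on the event of Lemma 3.2.

**Part 1.** Let $\kappa=\frac13(\epsilon/\lambda)^{1/r}$ and $\eta=\kappa\lambda/4$. Run $\texttt{Refine}(r,\eta)$ and return $\bar\theta=\sum_kw_kx_k$, where $w_k=\kappa^{r-k}/\sum_{j=1}^r\kappa^{r-j}$.

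Fix a group $i$. If it belongs to no $B_k$, then (b) and convexity give $R_i(\bar\theta)\le\mathcal L^*$. Otherwise let $k$ be the first index with $i\in B_k$. Applying (b) before $k$, (c) at $k$ and (a) after $k$ gives

$$R_i(\bar\theta)-\mathcal L^*\le-\frac\lambda4\sum_{j<k}w_j+\eta w_k+\frac\epsilon2.$$

If $k\ge2$, then $\lambda w_{k-1}/4=\eta w_k$, so the right side is at most $\epsilon/2$. If $k=1$, then $\eta w_1\le\kappa^r\lambda/4\le\epsilon/12$. Thus $\bar\theta$ is $\epsilon$-optimal. Lemma 3.2 gives the sample count.

**Part 2.** Run $\texttt{Refine}(\beta,\lambda/12)$. In round $\beta+1$, return

$$\texttt{Solve}\big((R_{A_\beta},\epsilon/2),\ (R_{[K]\setminus A_\beta}+\lambda/8,\ \lambda/8)\big),$$

run with failure probability $\delta/2$. By Lemma 3.1, it suffices to show that this call has $v^*\le\mathcal L^*+\epsilon/2$.

If $S^*\subseteq A_\beta$, this follows from (1) by evaluating at $\theta^*$. Otherwise, since $|S^*|\le\beta$, some round $k\le\beta$ added no new member of $S^*$. Consider $y=(x_k+\theta^*)/2$.

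- For $i\in A_{k-1}$, (a) gives $R_i(y)\le\mathcal L^*+\epsilon/4$.
- For $i\in S^*\setminus A_{k-1}$, we have $i\notin B_k$, so (b) gives $R_i(y)\le\mathcal L^*-\lambda/8$.
- For $i\notin S^*$, (c) and (1) give $R_i(y)\le\mathcal L^*+(\lambda/12-\lambda)/2\le\mathcal L^*-\lambda/8$.

Since $A_{k-1}\subseteq A_\beta$, evaluating at $y$ proves the claim. Lemmas 3.1 and 3.2 give the sample count. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.3

Let $h=\alpha^2b/16$. Our parameter choices give $e^{h/2}\ge8K$ and $tm\gamma^2\le h$. Draw $L=\lceil e^{2h}\rceil$ codewords for each class, all independently and uniformly from $\{\pm1\}^b$.

By Hoeffding's inequality, a given pair violates property 1 with probability at most $2e^{-\alpha^2b/2}=2e^{-8h}$. There are $8WL\le2e^{5h/2}$ codewords. Property 1 therefore fails with probability at most $4e^{-3h}<1/2$.

Let $\mathbb E_0$ denote expectation over $m$ uniform pairs $(I,\xi)$. Let $\psi_\sigma$ be the density of $P_\sigma^{\otimes m}$ with respect to this uniform law. Then $\mathbb E_0\psi_\sigma^2=(1+\gamma^2)^{tm}\le e^h$. The density of $Q_a$ is an average of $L$ independent copies of $\psi_\sigma$, and their mean is the density of $\bar Q$. By Cauchy–Schwarz,

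$$\mathbb E\,\mathrm{TV}(Q_a,\bar Q)\le\frac12\sqrt{\frac{\mathbb E_0\mathrm{Var}_\sigma(\psi_\sigma)}{L}}\le\frac12e^{-h/2}\le\frac1{16K}.$$

By Markov's inequality, property 2 fails with probability at most $1/2$. Some code therefore has both properties. ∎

### B.2 Proof of Lemma 4.4

By (4), $F\ge R_{1,J_1}\ge1/2$ everywhere. At $\theta^*=(\sigma_{1,J_1},\dots,\sigma_{r,J_r})$, every path group has risk $1/2$. Every other layered group has $g_{k,j}(\theta^*)=0$, because distinct codewords are at distance at least $1-\alpha\ge\rho$. Its risk is thus at most $1/2+(1+\alpha)\eta-\Lambda\le1/2$. Hence $\min F=1/2$.

Suppose $F(\theta)\le1/2+\zeta$, and let $\Delta_k=\mathrm{dist}(\sigma_{k,J_k},\theta^k)$. For $k\ge2$, the codeword $\sigma_{k-1,J_{k-1}}$ points to $J_k$, so $1-g_{k,J_k}(\theta)\le\Delta_{k-1}/\rho$. Equation (4) gives

$$\Delta_1\le\zeta/\eta,\qquad\Delta_k\le\zeta/\eta+\omega\Delta_{k-1}.$$

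By (5), $\Delta_r\le1/3$. By the triangle inequality, every other codeword is at distance at least $1-\alpha-1/3>1/3$ from $\theta^r$. ∎

### B.3 Proof of Lemma 4.5

Choose $J_1$ and all $\sigma_{k,j}$ independently and uniformly. Let $\pi_{k,j}$ be the class of $\sigma_{k,j}$. Let $\hat\pi$ be the class of the codeword nearest to the last block of the learner's output, with ties broken by a fixed rule. By Lemma 4.4 and averaging, it suffices to prove

$$\Pr(\hat\pi=\pi_{r,J_r})\le1/2.$$

We may fix the learner's internal randomness.

**Step 1: light sampling reveals almost nothing.** For each layered group, draw $m+N$ pairs $(I,\xi)$ in advance, and let the learner read them in order. Let $X_{k,j}$ be the first $m$ pairs and $Y_{k,j}$ the rest. The triples $(\pi_{k,j},X_{k,j},Y_{k,j})$ are independent of each other and of $J_1$. Together with $J_1$, they determine the path and the whole run.

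Modify the experiment as follows. Draw $X_{k,j}\sim\bar Q$ independently of $\pi_{k,j}$, and then draw $Y_{k,j}$ from its original conditional law given $(\pi_{k,j},X_{k,j})$. This conditional law is always defined, since $\gamma<1$.

By Lemma 4.3, the law of each triple changes by at most $1/(8K)$ in total variation. The probability of any event therefore changes by at most $1/8$. From now on we work in the modified experiment.

**Step 2: the learner advances one layer per round.** Call a group *opened* once more than $m$ of its samples have been requested. Since $m+1>q/(2^{16}r^3\eta^2)$ and $q\ge d/(4r)$, any run opens at most

$$\frac N{m+1}\le\frac W{4r}$$

groups. Let $E_k$ be the event that $(k,J_k)$ is not opened in rounds $1,\dots,k$. The requests of round 1 are fixed and $J_1$ is uniform, so $\Pr(E_1^c)\le1/(4r)$.

Fix $k\in[r]$. Let $\mathcal F_k$ be generated by $J_1,\dots,J_k$, all the $X$'s, and all the $Y$'s except $Y_{k,J_k}$. The indices $J_1,\dots,J_k$ depend only on $J_1$ and the layers before $k$. Given these indices, the triple of $(k,J_k)$ is independent of all other triples, and its class is independent of its $X$. Hence $\pi_{k,J_k}$ is uniform on $[8W]$ given $\mathcal F_k$, and $J_{k+1}$ is uniform on $[W]$.

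Consider an auxiliary run in which $Y_{k,J_k}$ is replaced by a fixed string. This run is $\mathcal F_k$-measurable. On $E_k$, it sees the same data as the actual run in rounds $1,\dots,k$. It therefore makes the same requests through round $k+1$ if $k<r$, and gives the same output if $k=r$. It follows that

$$\Pr(E_k\cap E_{k+1}^c)\le\frac1{4r}\quad(k<r),\qquad\Pr\big(E_r\cap\{\hat\pi=\pi_{r,J_r}\}\big)\le\frac1{8W}.$$

Summing gives $\Pr(E_r^c)\le1/4$. So $\hat\pi$ is correct with probability at most $1/4+1/8$ in the modified experiment, and at most $1/2$ in the original one. ∎

### B.4 Proof of Theorem 4.1

We prove the two terms separately. Their maximum is at least half their sum.

**The first term.** Choose

$$W=\lfloor K/r\rfloor,\qquad\rho=\frac13,\qquad\Lambda=2r\lambda,\qquad\eta=6r\lambda\Big(\frac\epsilon\lambda\Big)^{1/r},\qquad\zeta=\epsilon.$$

Then $\omega=(\lambda/\epsilon)^{1/r}\ge12$ and $\eta=3\Lambda/\omega\le\Lambda/4$. Together with (2), this gives (3). Condition (5) holds because

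$$\epsilon\sum_{k=0}^{r-1}\omega^k\le2\epsilon\omega^{r-1}=\frac{2\lambda}\omega\le\frac\eta3.$$

We now verify global sparsity. Fix any $\theta$. Each block of $\theta$ is within distance $1/3$ of at most one codeword, so at most one group per layer has $g_{k,j}(\theta)>0$. Every other group, including those with zero loss, has risk at most

$$\frac12+2\eta-\Lambda\le\frac12-r\lambda.$$

Since $R_{(1)}(\theta)\ge1/2$, we get $R_{(1)}(\theta)-R_{(r+1)}(\theta)\ge r\lambda$. Some $p\le r$ therefore has $R_{(p)}(\theta)-R_{(p+1)}(\theta)\ge\lambda$. The top $p$ groups form a $\lambda$-dominant set, and $p\le r\le\beta$.

Here $\mathcal L=F$ and $W\ge K/(2r)$. Lemma 4.5 gives

$$N_r^{\rm glob}>\frac{dW}{2^{20}r^5\eta^2}=\Omega\Big(\frac{dK}{r^8\lambda^2}\Big(\frac\lambda\epsilon\Big)^{2/r}\Big).$$

**The second term.** For any $0<\zeta\le2\lambda$, consider the parameters

$$\rho=1-\alpha,\qquad\eta=6r\zeta,\qquad\Lambda=(1+\alpha)\eta.\tag{6}$$

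Then $\Lambda\le14r\lambda\le1/(16\sqrt r)$, so (3) holds. Also $\omega=(1+\alpha)/(1-\alpha)\le1+3\alpha$, so $\omega^r\le e^{3/8}<2$ and (5) holds. By Lemma 4.5, reaching $F\le1/2+\zeta$ with probability $3/4$ in $r$ rounds requires

$$\Omega\Big(\frac{dW}{r^7\zeta^2}\Big)\tag{7}$$

samples.

Take $\zeta=\epsilon$ and $W=\lfloor\beta/r\rfloor\ge\beta/(2r)$. There are at most $\beta$ layered groups. Their risks are always at least $1/4$, and the other risks are zero. The instance is thus globally $(\lambda,\beta)$-sparse, and (7) gives $\Omega(d\beta/(r^8\epsilon^2))$. ∎

### B.5 Proof of Theorem 4.2

**The term $d/\epsilon^2$ in both parts.** Use (6) with one layer, $W=1$ and $\zeta=\epsilon$. This instance is globally $(\lambda,1)$-sparse. Only one group has an unknown distribution, so a learner with budget $N$ and any number of rounds can be simulated by drawing $N$ samples from that group at once. Equation (7) gives $\Omega(d/\epsilon^2)$.

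**The term $dK/\lambda^2$ in part 1.** Use (6) with $\zeta=2\lambda$ and $W=\lfloor(K-1)/r\rfloor\ge K/(4r)$. Give one of the remaining groups the constant loss $1/2+\lambda$. Then $\mathcal L^*=1/2+\lambda$. A minimizer of $F$ also minimizes $\mathcal L$, and the constant group alone is $\lambda$-dominant there. So the instance is locally $(\lambda,1)$-sparse. Every $\epsilon$-optimal hypothesis has $F\le1/2+2\lambda$, and (7) gives $\Omega(dK/(r^8\lambda^2))$.

**The term $K/\lambda^2$ in part 2.** This is the usual change-of-measure argument for best-arm identification. Let $\Theta=[-1,1]$ and $\ell(\theta,z)=\frac12+\frac14(z_1+z_2\theta)$ for $z\in\{\pm1\}^2$. In the reference instance, all groups are uniform. In instance $(j,\nu)$, with $\nu\in\{\pm1\}$, group $j$ instead has independent signs with means $8\lambda$ and $4\nu\lambda$.

Group $j$ then has risk $1/2+2\lambda+\nu\lambda\theta$, and all others have risk $1/2$. The instance is globally $(\lambda,1)$-sparse. Since $\epsilon<\lambda$, an $\epsilon$-optimal output must have $\nu\hat\theta<0$.

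Under the reference instance, some group $j$ receives at most $N/K$ samples in expectation, and some $\nu$ has $\Pr(\nu\hat\theta<0)\le1/2$. The KL divergence from the uniform law to the modified law of group $j$ is

$$-\tfrac12\ln(1-64\lambda^2)-\tfrac12\ln(1-16\lambda^2)\le80\lambda^2.$$

By the chain rule and Pinsker's inequality, the learner succeeds on $(j,\nu)$ with probability at most $1/2+\sqrt{40\lambda^2N/K}$. Success probability $3/4$ forces $N\ge K/(640\lambda^2)$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Since $K>M$, we have $|U|\ge4\beta$. Let $\mathcal N$ be a $\lambda/(32G)$-net of $\Theta$ of size at most $(1+64GD/\lambda)^n$.

At a net point, fix a set of $M$ groups with the largest risks. The size of its intersection with $U$ is hypergeometric with mean $\mu\ge M/d$. Chernoff's bound also holds for sampling without replacement [6, Theorem 4]. The intersection therefore has at least $\mu/2\ge2\beta$ elements, except with probability $e^{-\mu/8}\le\delta/(4|\mathcal N|)$.

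With probability at least $1-\delta/4$, we thus have $R_{(M)}\le\mathrm{Top}^U_{2\beta}$ on the whole net. Both functions are $G$-Lipschitz, so

$$R_{(M)}(\theta)\le\mathrm{Top}^U_{2\beta}(\theta)+\lambda/16\qquad\text{for all }\theta\in\Theta.\tag{8}$$

Give the calls and estimation steps inside the loop total failure probability $\delta/4$. By (1), each call has $v^*\le\mathcal L^*$. Lemma 3.1 gives (a), and with (8) it gives $R_{(M)}(x_k)\le\mathcal L^*-3\lambda/8$.

If $i\notin B_k$, its estimate is at most the $M$-th largest estimate, which is at most $R_{(M)}(x_k)+\lambda/16$. Hence $R_i(x_k)\le R_{(M)}(x_k)+\lambda/8\le\mathcal L^*-\lambda/4$. This is (b). ∎

### C.2 Proof of Lemma 5.2

We use the Knaster–Kuratowski–Mazurkiewicz lemma [8] in the following form. Let $C_1,\dots,C_p$ be closed subsets of the probability simplex on $p$ points. If every $w$ in the simplex belongs to some $C_k$ with $w_k>0$, then the sets $C_k$ have a common point.

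Partition the groups into $T_k=A_k\setminus A_{k-1}$ for $k\le\beta$, and $T_{\beta+1}=[K]\setminus A_\beta$. Let $\tilde R_i=R_i$ for $i\in A_\beta$, and $\tilde R_i=R_i+\lambda/4$ otherwise. We claim that

$$\tilde R_i(x_j)\le\mathcal L^*+\epsilon/2\qquad\text{whenever }i\in T_k\text{ and }j\ne k.\tag{9}$$

If $j>k$, then $i\in A_{j-1}\subseteq A_\beta$ and (a) applies. If $j<k$, then $i\notin B_j$, and (b) gives $\tilde R_i(x_j)\le\mathcal L^*$.

Write $x(w)=\sum_kw_kx_k$ for $w$ in the simplex on $\beta+1$ points. Suppose the lemma fails, so that $\max_i\tilde R_i(x(w))>\mathcal L^*+\epsilon/2$ for every $w$. Let $C_k$ be the closed set of those $w$ at which some member of $T_k$ attains this maximum.

By (9) and convexity, $w\notin C_k$ when $w_k=0$. The sets $C_k$ cover the simplex, so the hypothesis of the KKM lemma holds. They therefore have a common point $w$.

At $x(w)$, there are $\beta+1$ distinct groups attaining $\tau=\max_i\tilde R_i(x(w))$. Their true risks are at least $\tau-\lambda/4$, and no true risk exceeds $\tau$. A $\lambda$-dominant set of size at most $\beta$ would omit one of these groups, forcing its risk to be at most $\tau-\lambda$. This contradicts global sparsity. ∎

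### C.3 Proof of Theorem 5.3

If $K\le M$, the single call $\texttt{Solve}((\mathcal L,\epsilon))$ uses $\tilde O(Md/\epsilon^2)$ samples and suffices. Otherwise run Algorithm 2, giving the final call failure probability $\delta/2$.

By Lemmas 5.1 and 5.2, the final call has $v^*\le\mathcal L^*+\epsilon/2$. Given $A_\beta$, its samples are independent of the hull, so Lemma 3.1 applies. The output has risk at most $v^*+\epsilon/2$ on $A_\beta$ and at most $v^*$ on the other groups. It is therefore $\epsilon$-optimal.

We have $|U|\le2K/d$ and $|A_\beta|\le\beta M$. Each of the $\beta+1$ iterations thus uses $\tilde O(K/\lambda^2+\beta Md/\epsilon^2)$ samples. The hull has affine dimension at most $\beta$, so the final call uses $\tilde O(\beta K/\lambda^2+\beta^2M/\epsilon^2)$ samples. Summing and substituting $M=\tilde O(d(n+\beta))$ gives the stated bound. ∎
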